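\documentclass{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xf}{\xi_{\mathrm{fast}}}
\newcommand{\xs}{\xi_{\mathrm{slow}}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{How fast can regularization be induced in linear models?\\ Optimal training times for reparametrized gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

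\begin{document}
\maketitle

\begin{abstract}
We determine how the time needed to induce a regularizer by reparametrization depends on the geometry of the problem. Fix a norm on $\R^N$ at Banach--Mazur distance $d$ from the Euclidean norm, and consider reparametrizations whose Jacobian is bounded by one and has a given concave modulus of continuity $\omega$. For every $\eps>0$ and every $1$-Lipschitz regularizer with convex sublevel sets and minimum at the origin, we construct such a reparametrization with polynomially many parameters. On every differentiable convex loss that attains its minimum zero in the unit ball, its gradient flow drives the loss to zero, and at all times the regularizer is at most $\eps$ above its least value in the ball at the current loss level. If the loss is $1$-smooth, it falls below $\eps$ by time $\mathrm{poly}(1/\eps)\int_{1/(2d)}^1 dr/\omega(r)$. For fixed $\eps\le1/8$ this is optimal up to a constant, for every norm and every $\omega$. We also obtain matching bounds for gradient descent. The reparametrizations do not act entry-wise, and we do not bound the cost of evaluating them.
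\end{abstract}

\section{Introduction}

When a model has more parameters than there are data, the loss has many global minimizers and the training algorithm decides which one is returned. This implicit bias is best understood for linear models, where it can be steered by a change of variables.

Sparse recovery is the standard example. To solve an underdetermined system $Ax=y$ for $x\in\R^N$, one substitutes $x=u^{\odot2}-v^{\odot2}$ in the squared loss and runs gradient flow on $(u,v)$. From a small initialization, the limit nearly minimizes the $\ell_1$-norm among all solutions \cite{woodworth,cmr}. Chou, Maly, and St\"oger \cite{cms} turned this observation into a design principle: given a regularizer, find a reparametrization that induces it. They showed, for instance, that the entry-wise map
\begin{equation}\label{eq:power}
\rho(w)=\mathrm{sign}(w)|w|^{2/p},\qquad p\in(1,2),
\end{equation}
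induces approximate $\ell_p$-minimization. If arbitrary maps are allowed, every sufficiently smooth mirror flow can be realized as a reparametrized gradient flow \cite{li}.

These constructions differ in their cost. The quadratic map starts near a saddle point and needs time of order $\log N$ to leave it. The regular flows of \eqref{eq:power} converge at a rate that does not depend on $N$, but the Jacobian is only H\"older continuous, and the flow equation has other solutions that pause \cite{cms}. The general construction rests on Nash's embedding theorem and comes with no bound on the smoothness of the map. It has thus remained unclear whether a general regularizer can be induced at a reasonable cost, and whether the degeneracy of \eqref{eq:power} can be avoided.

\subsection{Contribution}

We answer two questions. \emph{Which regularizers can be induced by a reparametrization whose regularity does not deteriorate with the dimension? And how long does training have to take?}

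Throughout, $\|\cdot\|$ is a norm on $\R^N$ with unit ball $B$, and $|\cdot|$ is the Euclidean norm. The Banach--Mazur distance $d$ is the least number such that $|Tx|/d\le\|x\|\le|Tx|$ for some invertible matrix $T$ and all $x$. One has $1\le d\le\sqrt N$, and $d=N^{|1/p-1/2|}$ for the $\ell_p$-norm \cite{tj}.

\begin{definition}\label{def:main}
A \emph{reparametrization} is a $C^1$ map $\rho\colon\R^D\to\R^N$ together with an initialization $w_0\in\R^D$. For a loss $f\colon\R^N\to\R$, gradient flow and gradient descent are
\[
w'(t)=-\nabla(f\circ\rho)(w(t)),\qquad w_{i+1}=w_i-\eta\nabla(f\circ\rho)(w_i),
\]
both started at $w_0$. We write $x(t)=\rho(w(t))$ and $x_i=\rho(w_i)$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. The reparametrization is \emph{$\omega$-stable} if $\rho(w_0)\in B$ and, for all $w,\tilde w,h\in\R^D$,
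\begin{equation}\label{eq:stable}
\|\rho'(w)h\|\le|h|,\qquad \|(\rho'(w)-\rho'(\tilde w))h\|\le\omega(|w-\tilde w|)\,|h|.
\end{equation}
\end{definition}

\begin{remark}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textbf{Unit of time:} Some normalization is needed, since replacing $\rho$ by $\rho(M\,\cdot)$ speeds up the flow by $M^2$. Condition \eqref{eq:stable} controls the smoothness of $f\circ\rho$ independently of $N$, and our results for gradient descent hold for all step sizes $\eta\le1$.
\item \textbf{Examples:} On bounded sets and up to constant factors, the map $u^{\odot2}-v^{\odot2}$ satisfies \eqref{eq:stable} for the $\ell_1$-norm with $\omega(r)=r$. By H\"older's inequality, \eqref{eq:power} does so for the $\ell_p$-norm with $\omega(r)=r^{2/p-1}$.
\end{enumerate}
\end{remark}

\noindent\textbf{Our contribution:} At fixed accuracy, the optimal training time is governed by the single quantity
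\begin{equation}\label{eq:Tstar}
T_*=\int_{1/(2d)}^1\frac{dr}{\omega(r)}.
\end{equation}
\begin{itemize}
\item Theorem \ref{thm:upper}: Every $1$-Lipschitz regularizer with convex sublevel sets and minimum at the origin is induced, up to an additive error $\eps$, by an $\omega$-stable reparametrization. The guarantee covers the whole trajectory and every differentiable convex loss that attains its minimum zero in $B$. For $1$-smooth losses, the loss reaches $\eps$ by time $\mathrm{poly}(1/\eps)\,T_*$.
\item Theorem \ref{thm:lower}: Every $\omega$-stable reparametrization, of any size, needs time $T_*/9$ on some problem with a single measurement. Both theorems have versions for gradient descent, which match in the same sense.
\item Propositions \ref{prop:convex} and \ref{prop:mirror}: For maps with locally Lipschitz Jacobian, convexity of the sublevel sets in $B$ is necessary. Moreover, mirror flows cannot attain the optimal time. For the $\ell_p$-norm with $p>2$ they need time $\Omega(N^{1-2/p})$ under the same bound on the Jacobian, whereas $T_*\le\log(2\sqrt N)$.
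\end{itemize}

We first state two special cases, in which the regularizer is the norm itself.

\begin{assumption}\label{as:intro}
The loss is $f(x)=\frac12|Ax-y|^2$, where $|Ax|\le\|x\|$ for all $x$ and $Ax=y$ has a solution in $B$. We write $\mu(s)=\min\{\|z\|:f(z)\le s\}$.
\end{assumption}

\begin{theorem}\label{thm:lip}
Let $\omega(r)=r$. For every norm and every $\eps\in(0,1/8]$ there is an $\omega$-stable reparametrization with the following properties for all data satisfying Assumption \ref{as:intro}, where $C$ is an absolute constant.
\begin{enumerate}[label=(\roman*)]
\item The flow satisfies $\|x(t)\|\le\mu(f(x(t)))+\eps$ for all $t\ge0$. It converges to a solution of $Ax=y$ of norm at most $\mu(0)+\eps$.
\item We have $f(x(t))\le\eps$ for $t\ge\eps^{-C}\log(2d)$.
\item Gradient descent with step size one reaches a point with $f(x_i)\le\eps$ and $\|x_i\|\le\mu(\eps)+\eps$ within $\eps^{-C}\log(2d)$ steps.
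\end{enumerate}
Conversely, for every $\omega$-stable reparametrization there are such data on which reaching loss $1/8$ takes time at least $\frac19\log(2d)$, and at least as many steps of size one.
\end{theorem}

The second case shows what is gained by a degeneracy like that of \eqref{eq:power}.

\begin{theorem}\label{thm:holder}
Let $\omega(r)=r^\beta$ with $\beta\in(0,1)$. Then the existence statement of Theorem \ref{thm:lip} holds with time $\eps^{-C}/(1-\beta)$ in (ii), independently of the norm and the dimension, and with $C_\beta\eps^{-C}\log\log(16d)$ steps in (iii). Every $\omega$-stable reparametrization needs $c_\beta\log\log(16d)$ steps of size one to reach loss $1/8$ on some data satisfying Assumption \ref{as:intro}.
\end{theorem}

\begin{remark}
Our maps depend on the norm, the regularizer, $\omega$, and $\eps$, but not on the data or the loss. They are not standard architectures, and we count gradient steps, not arithmetic operations. We do not determine the optimal dependence on $\eps$.
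\end{remark}

\subsection{Related work}

Most exact descriptions of implicit bias in regression identify the reparametrized flow with a mirror flow \cite{woodworth,amid,cmr,cms}. Li, Wang, Lee, and Arora \cite{li} proved this correspondence for commuting parametrizations and obtained its converse from Nash's theorem. Theirs is the closest general existence result. Time-warped mirror flows cover further models \cite{azulay,vega}, and discrete versions of the correspondence are studied in \cite{ghai}. The rates in this line of work are inherited from a mirror potential. We use the idea of \cite{li} only for a slow component that secures convergence as $t\to\infty$.

Early stopping has been compared with ridge regression in \cite{ali} and with sparse estimation in \cite{vkr}. Berthier \cite{berthier} showed that the time-averaged trajectory of a diagonal linear network follows the lasso path in the limit of small initialization, under a monotonicity condition. The guarantee in Theorem \ref{thm:lip} (i) needs no averaging and no such condition, at the price of a more elaborate map.

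Our fast component runs a variant of the Frank--Wolfe method \cite{fw}. Certifying lower bounds on the optimal norm by linearizations of the loss is an idea used in \cite{hjn}. The idea of programming a differentiable model, with some weights recording gradients and others acting as a clock, comes from \cite{abbesandon,abbe}. Those works simulate learning algorithms with polynomial overhead and impose no condition like \eqref{eq:stable}. Under \eqref{eq:stable} a recorded signal can only be amplified gradually, and this is what produces the time $T_*$. We also use random Fourier features \cite{rr} and Lasry--Lions regularization \cite{ll}.

\subsection{Outline and Notation}

Section \ref{sec:main} states the general results and derives Theorems \ref{thm:lip} and \ref{thm:holder}. Section \ref{sec:proofs} contains the proofs.

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_*$ for the dual norm, and $\hat q=q/|q|$. The letters $c,C$ denote positive absolute constants that may change from line to line. Smooth means $C^\infty$.

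\medskip\noindent\textbf{Affine functions:} We identify $V=(v,v_0)\in E:=\R^N\times\R$ with the function $V(a)=\ip va+v_0$. Thus $V(a)=\ip V{\overline a}$, where $\overline a=(a,1)$. Besides the Euclidean norm, $E$ carries the norm $\|V\|=\|v\|+|v_0|$.

\section{Inducing regularization at optimal speed}\label{sec:main}

\subsection{General framework and main results}

\begin{assumption}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} \underline{Properties of $R$}: The regularizer $R\colon\R^N\to[0,\infty)$ is $1$-Lipschitz for $\|\cdot\|$, has convex sublevel sets, and satisfies $R(0)=0$.
\item\label{A2} \underline{Properties of $f$}: The loss $f\colon\R^N\to[0,\infty)$ is convex and $C^1$, and $f(x_\star)=0$ for some $x_\star\in B$.
\end{enumerate}
The bounds on the training time also require that
\begin{enumerate}[label=(A\arabic*),start=3]
\item\label{A3} $\|\nabla f(x)-\nabla f(z)\|_*\le\|x-z\|$ for all $x,z$.
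\end{enumerate}
\end{assumption}

Assumption \ref{A2} covers the losses $L(\rho_{\mathrm{link}}(Ax),y)$ in the convergence theorem of \cite{cms}, once a solution is scaled to lie in $B$. We compare the flow with explicit regularization, whose value is
\[
\mu(s)=\min\{R(z):z\in B,\ f(z)\le s\}.
\]

\begin{definition}
A reparametrization \emph{induces $R$ with accuracy $\eps$} if, for every $f$ satisfying \ref{A2}, every gradient flow satisfies
\[
\lim_{t\to\infty}f(x(t))=0\qquad\text{and}\qquad R(x(t))\le\mu\big(f(x(t))\big)+\eps\quad\text{for all }t\ge0.
\]
\end{definition}

In particular, every limit point has zero loss and regularizer at most $\mu(0)+\eps$. Flows exist for all times by Peano's theorem and the bound $|w(t)-w_0|^2\le t f(x(0))$.

For $s\in(0,1/2]$ and $\eta\in(0,1]$, let $I_\eta(s)$ be the number of iterations of $r\mapsto r+\eta\,\omega(r)$ needed to get from $s$ to at least $1$. The discrete counterpart of \eqref{eq:Tstar} is $I_*(\eta)=I_\eta(1/(2d))$.

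\begin{theorem}[Upper bound]\label{thm:upper}
Let $R$ satisfy \ref{A1}, let $\omega$ be a modulus, and let $\eps\in(0,1/8]$. There is a smooth $\omega$-stable reparametrization with $D\le\eps^{-C}N^3$ and the following properties.
\begin{enumerate}[label=(\roman*)]
\item \underline{Implicit bias:} It induces $R$ with accuracy $\eps$. If $f(x)=\frac12|Ax-y|^2$ satisfies \ref{A2}, then $w(t)$ converges.
\item \underline{Gradient flow:} Under \ref{A2} and \ref{A3}, $f(x(t))\le\eps$ for all $t\ge\eps^{-C}T_*$.
\item \underline{Gradient descent:} Under \ref{A2} and \ref{A3}, for every $\eta\in(0,1]$ there is an index $i\le\eps^{-C}I_*(\eta)$ with $f(x_i)\le\eps$. The first such iterate satisfies $R(x_i)\le\mu(\eps)+\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The map is a chain of blocks, one for each Frank--Wolfe step. While block $k$ moves the predictor, block $k+1$ records the linearization of the loss and computes a descent target with small regularizer. These operations are coupled to the output so weakly that they do not affect \eqref{eq:stable}. The target is then encoded in the direction of a vector of length $(\eps/d)^{C}$. The flow amplifies this vector to unit length, which takes time of order $T_*$, and the predictor moves towards the target. A much slower mirror flow takes over if the chain stalls.
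\end{proof}

The next result shows that the amplification cannot be avoided, even if one only wants to fit the data.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\omega$-stable reparametrization there is a loss $f(x)=\frac12(\ip ax-y)^2$ satisfying \ref{A2} and \ref{A3} such that $f(x(t))>1/8$ for every gradient flow and all $t<T_*/9$, and $f(x_i)>1/8$ for all $\eta\in(0,1]$ and all $i<I_*(\eta)/9$.
\end{theorem}

\subsection{Which regularizers, and at what speed}

\begin{proof}[Proof of Theorems \ref{thm:lip} and \ref{thm:holder}]
Apply Theorems \ref{thm:upper} and \ref{thm:lower} with $R=\|\cdot\|$. Assumption \ref{as:intro} implies \ref{A2} and \ref{A3}, the two definitions of $\mu$ agree, and the loss in Theorem \ref{thm:lower} satisfies Assumption \ref{as:intro}. For $\omega(r)=r$ we have $T_*=\log(2d)$ and $I_*(1)=\lceil\log_2(2d)\rceil$. For $\omega(r)=r^\beta$ we have $T_*\le1/(1-\beta)$. In this case $\max\{2r,r^\beta\}\le r+\omega(r)\le2r^\beta$ on $[0,1]$. Hence $\log(1/r)$ decays geometrically under the iteration until it reaches a constant depending on $\beta$, and $I_*(1)$ is of order $\log\log(16d)$.
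\end{proof}

For general moduli, the two theorems give the following dichotomy.

\begin{corollary}[Dimension-free training]
Fix $\omega$, $\eps\in(0,1/8]$, and a family of norms in arbitrary dimensions. These norms can be induced with accuracy $\eps$ by $\omega$-stable reparametrizations whose flows reach loss $\eps$ in a common time, for all losses satisfying \ref{A2} and \ref{A3}, if and only if
\[
\sup d<\infty\qquad\text{or}\qquad\int_0^1\frac{dr}{\omega(r)}<\infty.
\]
\end{corollary}

The second condition is the failure of Osgood's uniqueness criterion for differential equations. So the lack of regularity of \eqref{eq:power} is necessary: for $p\ne2$, no modulus that guarantees uniqueness allows dimension-free training in $\ell_p$.

The convexity required in \ref{A1} is necessary as well.

\begin{proposition}[Convexity]\label{prop:convex}
Let $R\ge0$ be continuous with $R(0)=0$. If a reparametrization with locally Lipschitz Jacobian induces $R$ with accuracy $\eps$, then $R\le r+\eps$ on $\conv(B\cap\{R\le r\})$ for every $r>0$. If this is possible for all $\eps>0$, then all sets $B\cap\{R\le r\}$ are convex.
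\end{proposition}

Finally, suppose that a reparametrization realizes the mirror flow $\frac{d}{dt}\nabla F(x)=-\nabla f(x)$ through the identity $\rho'\rho'^{\,T}=(\nabla^2F)^{-1}$, as in \cite{amid,li}. Then the first bound in \eqref{eq:stable} says that $F$ is $1$-strongly convex for $\|\cdot\|$. The classical lower bound on the range of such functions, cf.\ \cite{sst}, shows that this approach cannot give Theorem \ref{thm:upper}.

\begin{proposition}[Mirror flows]\label{prop:mirror}
Let $\|\cdot\|$ be the $\ell_p$-norm with $2<p\le\infty$. Let $F$ be differentiable and convex on an open convex set containing $B$, and $1$-strongly convex on $B$. For every $x(0)\in B$ there is a loss satisfying \ref{A2} and \ref{A3} on which the mirror flow has $f(x(t))\ge1/8$ for $t<N^{1-2/p}/24$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

Until the last step of the proof, we assume that $\eps$ is below a small absolute constant $\eps_0$. A linear change of coordinates in $\R^N$ does not affect $f\circ\rho$. We therefore assume $|x|/d\le\|x\|\le|x|$, and hence $|g|\le\|g\|_*\le d|g|$. Set
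\[
\gamma=\eps^3,\qquad n=\lceil\eps^{-6}\rceil,\qquad J=\lceil1/\eps\rceil,\qquad K=(d/\eps)^{C_0}.
\]
The symbol $o$ denotes any scalar, vector, or linear map of norm at most $(d/\eps)^C(\log K)^C/K$, with $C$ independent of $C_0$. The absolute constant $C_0$ is fixed last, so large that each of the finitely many such bounds below is at most $(\eps/d)^{20}$.

The sets $S_\ell=B\cap\{R\le\ell\eps\}$, $\ell\in[J]$, are convex and increasing, and $S_J=B$. The \emph{level} of $z\in B$ is the least $\ell$ with $z\in S_\ell$. It satisfies $\ell\eps\le R(z)+\eps$.

Fix a smooth nondecreasing function $\kappa$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
\[
\kappa_j(r)=\kappa(r-j),\qquad\chi_j=\kappa_j-\kappa_{j+2},\qquad\sat(V)=(1-\kappa_1(|V|))V.
\]
The function $\chi_j\ge0$ is supported in $[j,j+3]$ and equals $1$ on $[j+1,j+2]$. The map $\sat$ is bounded and is the identity on the Euclidean unit ball.

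\subsubsection*{Auxiliary results}

\begin{lemma}\label{lem:count}
For $s\le1/2$, $\eta\le1$, and $M\ge1$, both $I_{\eta/M}(s)$ and $I_\eta(s^M)$ are at most $\lceil M\rceil I_\eta(s)$. Moreover, $1/2\le\eta I_\eta(s)\le C\log(1/s)$, and $\eta I_\eta(s)\to\int_s^1dr/\omega(r)$ as $\eta\to0$.
\end{lemma}

\begin{proof}
Since $\omega$ is nondecreasing, $\lceil M\rceil$ iterations with $\eta/M$ gain at least as much as one with $\eta$. By concavity, $\omega(\lambda r)\ge\lambda\omega(r)$ for $\lambda\in[0,1]$. So $I_\eta(s)$ iterations take $s^{j+1}$ to at least $s^j$. The two-sided bound follows from $r\le\omega(r)\le1$ on $[0,1]$. The limit is the convergence of Euler's method.
\end{proof}

The next lemma selects a target $b(V)$ with small regularizer from a linearization $V$. We have no dimension-free bound on the second derivative of $b$. We therefore represent $b$ as a partial gradient of a scalar function $U$ and let the flow compute it. The \emph{flag} $\varphi_\ell(V)$ can be nonzero only if $V$ is negative on $S_\ell$.

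\begin{lemma}\label{lem:select}
There are a map $b\colon E\to(1+\eps)B$ and smooth functions $H\colon\R^N\to\R$, $U\colon E\times E\to\R$, and $\varphi_1,\dots,\varphi_J\colon E\to[0,1]$ with the following properties. The function $|U|$ and the first two derivatives of $H,U,\varphi_\ell$ are bounded by $(d/\eps)^C$, and:
\begin{enumerate}[label=(\alph*)]
\item $H$ is convex, $\nabla H(u)\in B$, and both $H(u)$ and $\ip{\nabla H(u)}u$ are within $\gamma$ of $\|u\|_*$.
\item $\nabla_YU(V,Y)|_{Y=0}=\overline{b(V)}$ if $|V|\le\eps^{-6}$.
\item If $\varphi_\ell(V)<1$, then $R(b(V))\le(\ell+1)\eps$.
\item If $V(z)\ge0$ for some $z\in S_\ell$, then $\varphi_\ell$ vanishes near $V$ and $V(b(V))\ge\eps\|v\|_*-7\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The convex function $V\mapsto\max_{a\in S_\ell}\big(V(a)-\frac{\gamma}{2d^2}|a|^2\big)$ has gradient $\overline a$, where $a$ is the maximizer, and this gradient is $d^2/\gamma$-Lipschitz. The penalty is at most $\gamma/2$ on $B$. Convolution with a common, sufficiently narrow mollifier gives smooth convex functions $H_1\le\dots\le H_J$ with $\nabla H_\ell(V)=\overline{z_\ell(V)}$ and $z_\ell(V)\in S_\ell$. Both $H_\ell(V)$ and $V(z_\ell(V))$ are within $\gamma$ of $\max_{S_\ell}V$. Then $H(u)=H_J(u,0)$ satisfies (a).

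Let $\varphi_\ell=\kappa_2(-H_\ell/\gamma)$. Let $\theta_\ell=\kappa_3(-H_\ell/\gamma)$ for $1\le\ell<J$, and $\theta_0=1$, $\theta_J=0$. The weights $t_\ell=\theta_{\ell-1}-\theta_\ell$ are nonnegative and sum to one. For $Y=(y,y_0)$ define
\[
b(V)=\sum_\ell t_\ell(V)z_\ell(V)+\eps\nabla H(v),\qquad U(V,Y)=\sum_\ell t_\ell(V)H_\ell(V+Y)+\eps H(v+y),
\]
and multiply $U$ by the cutoff $1-\kappa_1(\eps^7|(V,Y)|)$. This gives the bounds and (b).

If $\varphi_\ell(V)<1$, then $\theta_\ell(V)=0$, so $t_j(V)=0$ for $j>\ell$. Hence $b(V)\in S_\ell+\eps B$, which proves (c). In (d) we have $H_J(V)\ge H_\ell(V)\ge-\gamma$, so $\varphi_\ell$ vanishes near $V$. Whenever $t_j(V)>0$, we have $H_j(V)\ge-4\gamma$ and thus $V(z_j(V))\ge-6\gamma$. Together with (a), this proves (d).
\end{proof}

We now encode a target and its flags as a unit vector, in such a way that the decoded target barely depends on that vector. Call $(b,\varphi)\in\R^N\times[-1,1]^J$ \emph{valid} if $\|b\|\le3/2$ and $R(b)\le(\ell+2)\eps$ for every $\ell$ with $|\varphi_\ell|<1$.

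\begin{lemma}\label{lem:code}
There are $m\le C(N^3+N\log K)$, a smooth map $\Phi$ from $\R^N$ to the unit sphere of $\R^{2m}$ with first two derivatives at most $C$, and a smooth map $P\colon\R^{2m}\times\R^J\to2B$ with first two derivatives at most $\eps^{-C}$ in $\|\cdot\|$, such that the following holds for
\[
\Gamma(b,\varphi)=\frac{(\Phi(Kb),\varphi)}{\sqrt{1+|\varphi|^2}}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $(b,\varphi)$ is valid and $|q-\Gamma(b,\varphi)|\le\eps$, then $P(q)=b+o$ and $P'(q)=o$.
\item $P$ is even in each of its last $J$ coordinates. If the $\ell$-th of these vanishes, then $R(P(q))\le(\ell+3)\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent standard Gaussian vectors $g_1,\dots,g_m\in\R^N$ and, following \cite{rr}, let
\[
\Phi(b)=m^{-1/2}\big(\cos\ip{g_j}b,\ \sin\ip{g_j}b\big)_{j\in[m]}.
\]
By Chevet's inequality, the matrix with rows $g_j$ has expected $\ell_2\to\ell_6$ norm at most $C(\sqrt N+m^{1/6})$. Its least singular value is at least $\sqrt m/2$ with probability at least $0.9$ if $m\ge CN$; see \cite{vershynin} for both facts. So for $m\ge CN^3$, with probability at least $3/4$, we have $\frac1m\sum_j\ip{g_j}h^6\le C|h|^6$ and $|\Phi'(b)h|\ge|h|/2$ for all $b,h$. By H\"older's inequality, the first three derivatives of $\Phi$ are then at most $C$.

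We claim that, with positive probability, we also have
\begin{equation}\label{eq:sep}
|\Phi(b)-\Phi(\tilde b)|\ge c\min\{|b-\tilde b|,1\}\qquad\text{for }|b-\tilde b|\le K^2.
\end{equation}
For $|b-\tilde b|$ below a small constant, this follows from Taylor's theorem. For larger distances, note that $\ip{\Phi(b)}{\Phi(\tilde b)}=\frac1m\sum_j\cos\ip{g_j}{b-\tilde b}$ has mean $e^{-|b-\tilde b|^2/2}$ and is $C$-Lipschitz in $b-\tilde b$ on the event above. Hoeffding's inequality and a union bound over a net of $(CK^2)^N$ points give \eqref{eq:sep} when $m\ge CN\log K$. Fix such a $\Phi$.

Let $|b|\le K^2/4$ and $|p-\Phi(b)|<c_0$, with $c_0$ a small absolute constant. By \eqref{eq:sep}, every minimizer of $\frac12|p-\Phi(\cdot)|^2$ on the ball of radius $K^2/2$ lies within $Cc_0$ of $b$. On that neighborhood of $b$, the Hessian $\Phi'^{\,T}\Phi'-\ip{p-\Phi}{\Phi''}$ is at least $\mathrm{Id}/8$. Hence the minimizer $\Psi(p)$ is unique, and it is smooth in $p$ by the implicit function theorem. Differentiating $\Phi'(\Psi)^T(p-\Phi(\Psi))=0$ twice bounds the first two derivatives of $\Psi$ by $C$.

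Let $\mathcal Z$ be the set of all $\Gamma(b,\varphi)$ with $(b,\varphi)$ valid. By \cite{ll}, every bounded $1$-Lipschitz function on a Euclidean space is uniformly within $s$ of a $1$-Lipschitz function with $C/s$-Lipschitz gradient, for every $s>0$. Apply this to $\min\{\mathrm{dist}(\cdot,\mathcal Z),1\}$ with $s=\eps/10$, mollify, and compose with a smooth step. This gives a smooth function $\chi$ with values in $[0,1]$ and first two derivatives at most $C\eps^{-2}$. It equals $1$ within distance $2\eps$ of $\mathcal Z$ and $0$ beyond distance $3\eps$. The set $\mathcal Z$ is invariant under sign changes of the last $J$ coordinates, and by averaging we may assume the same of $\chi$.

Define $P(q)=\chi(q)\Psi(\hat p)/K$, where $p$ consists of the first $2m$ coordinates of $q$. If $q$ is within $4\eps$ of $\Gamma(b,\varphi)\in\mathcal Z$, then $|\hat p-\Phi(Kb)|\le C\eps\sqrt J<c_0$, and so $|\Psi(\hat p)/K-b|\le C/K$. This shows that $P$ is well defined and gives the bounds and (a). If, in addition, the $\ell$-th flag coordinate of $q$ vanishes, then $|\varphi_\ell|\le C\eps\sqrt J<1$ and so $R(b)\le(\ell+2)\eps$. Since $P(q)$ lies on the segment from $0$ to $b+o$, we obtain (b).
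\end{proof}

The slow component consists of exponential weights. Choose finite sets $A_\ell\subset S_\ell+2\eps B$ with $\conv A_\ell\supset S_\ell+\eps B$. Put $\Lambda_0=0$ and $\Lambda_\ell=3\Lambda_{\ell-1}/\eps+\log(K\,\#A_\ell)$, and define
\[
\psi(\Theta)=\sum_{\ell=1}^J\sum_{a\in A_\ell}e^{\Theta(a)-\Lambda_\ell},\qquad\mathcal K=\{\Theta\in E:\psi(\Theta)\le1,\ \max\nolimits_B\Theta\ge0\}.
\]
Then $\psi(0)\le J/K$, and $\nabla\psi(\Theta)$ is a positive combination of the vectors $\overline a$ with total weight $\psi(\Theta)$.

\begin{lemma}\label{lem:slow}
If $\psi(\Theta)\le1$ and $\Theta(z)\ge0$ for some $z\in S_\ell$, then the sets $A_j$ with $j>\ell$ carry total weight at most $J/K$. The set $\mathcal K$ is compact. There are $D_1\le CN^2$, a smooth compactly supported map $\xs\colon\R^{D_1}\to E$ with $\|\xs\|\le C$, and a smooth map $\iota$ such that, for $\Theta$ near $\mathcal K$,
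\begin{equation}\label{eq:nash}
\xs(\iota(\Theta))=\nabla\psi(\Theta),\qquad\xs'(\iota(\Theta))^T=\iota'(\Theta).
\end{equation}
\end{lemma}

\begin{proof}
We have $\Theta\le\Lambda_\ell$ on $\conv A_\ell\supset z+\eps B$. So the linear part $\vartheta$ of $\Theta$ satisfies $\Theta(z)+\eps\|\vartheta\|_*\le\Lambda_\ell$, and $|\Theta(a)|\le3\Lambda_\ell/\eps$ for $a\in2B$. This gives the first two claims.

For the last claim we follow \cite{li}. The Hessian $\nabla^2\psi$ is positive definite, because $\conv A_1$ has interior points. Extend this metric from a ball around $\mathcal K$ to a torus. By Nash's theorem \cite{nash}, every smooth compact Riemannian manifold of dimension $k$ has a smooth isometric embedding in $\R^{k(3k+11)/2}$. This gives $\iota$ with $\iota'^{\,T}\iota'=\nabla^2\psi$ near $\mathcal K$. Near $\iota(\mathcal K)$, let $\xs=\nabla\psi\circ\iota^{-1}\circ\Pi$, where $\Pi$ is the nearest point projection onto the embedded manifold. On the manifold, its Jacobian is $\nabla^2\psi\,(\iota'^{\,T}\iota')^{-1}\iota'^{\,T}=\iota'^{\,T}$. Finally, multiply by a cutoff that is $1$ near $\iota(\mathcal K)$ and is supported where $\psi\circ\iota^{-1}\circ\Pi\le2$.
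\end{proof}

\subsubsection*{The reparametrization}

We use the scales $\alpha_0=K^{-1}$, $\alpha_1=K^{-10}$, $\alpha_2=K^{-100}$, and $\delta=K^{-1000}$.

Let $\bar\omega(r)$ be the average of $\omega(rs)$ against a fixed smooth density in $s$ supported in $[1,2]$. It is concave, nondecreasing, and smooth on $(0,\infty)$, and $\omega\le\bar\omega\le2\omega$. Define $\sigma$ by $\sigma(0)=0$ and
\[
\sigma'(r)=c_\omega\,\bar\omega(r)\,\kappa_1(4r/\delta)\,(1-\kappa_{16}(r)),
\]
where $c_\omega\in[c,C]$ is chosen so that $\sigma=1$ on $[17,\infty)$. Then $\sigma$ vanishes on $[0,\delta/4]$, is convex on $[0,16]$, and satisfies
\begin{equation}\label{eq:sigma}
\sigma'\le C\omega,\qquad|\sigma''(r)|\le C\omega(r)/r,\qquad\sigma'\ge c\,\omega\ \text{ on }[\delta/2,16].
\end{equation}
Define $\pi\colon E\to\R^N$ by $\pi(v,v_0)=v/\phi(v_0)$, where $\phi\ge1/4$ is a fixed smooth function with bounded derivatives and $\phi(v_0)=v_0$ for $v_0\ge1/2$.

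The \emph{fast parameters} are a clock $u\in\R^N$ and $n$ blocks. Block $k$ consists of memories $V_{k,0},\dots,V_{k,J},Y_k\in E$ and a register $s_k\in\R^{2m+J}$. All of them are initialized at zero. Put
\[
r_0=H(u/\alpha_0),\qquad r_k=|s_k|,\qquad r_{n+1}=0,\qquad p_0=\sat(u),\qquad x^{(0)}=0.
\]
For $k\in[n]$ define
\begin{gather*}
\Gamma_k=\Gamma\Big(\pi\big(\sat(Y_k)/\alpha_2^2\big),\ \big(\varphi_\ell(V_{k,\ell}/\alpha_1)\big)_{\ell\in[J]}\Big),\qquad q_k=s_k+\delta\,\kappa_{12}(r_{k-1})\,\Gamma_k,\\
\nu_k=1+\kappa_1(r_{k+1}),\qquad\lambda_k=\sigma(\nu_k|q_k|),\qquad a_k=P(\hat q_k),\\
p_k=\gamma\lambda_k(a_k-x^{(k-1)}),\qquad x^{(k)}=x^{(k-1)}+p_k.
\end{gather*}
We set $a_k=0$ if $q_k=0$. This does not affect smoothness, since $\lambda_k$ vanishes near $q_k=0$. Each $x^{(k)}$ is a convex combination of $0,a_1,\dots,a_k$. Now let
\begin{equation}\label{eq:fast}
\begin{split}
\xf=\overline{x^{(n)}}+\alpha_0(p_0,0)&+\alpha_1\sum_{k=1}^n\chi_4(r_{k-1})\sum_{\ell=0}^J\sat(V_{k,\ell})\\
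&+\alpha_2\sum_{k=1}^n\chi_8(r_{k-1})\,U(V_{k,0}/\alpha_1,Y_k)\,(p_{k-1},0).
\end{split}
\end{equation}
As $r_{k-1}$ passes through $[4,7]$, $[8,11]$, and $[12,13]$, block $k$ will in turn record a linearization, compute a target, and seed its register. Once $r_k\ge2$, the factor $\nu_{k-1}$ locks the previous block at $\lambda_{k-1}=1$.

The \emph{slow parameters} are $\zeta_0\in\R$ and $\zeta\in\R^{D_1}$. Fix a smooth compactly supported function $W\ge0$ with $W(s)=s^2/4$ for $|s|\le3$, and set
\begin{equation}\label{eq:rho}
\xi=W(\tau\zeta_0)\,\xf+\xs(\tau\zeta),\qquad\rho=\pi(\xi).
\end{equation}
Here $\tau>0$ is so small that the first two derivatives of $W(\tau\,\cdot)$ and $\xs(\tau\,\cdot)$ are at most $1/K$. We initialize at $\tau\zeta=\iota(0)$ and $\tau\zeta_0=2\sqrt{1-\psi(0)}$. Then $\rho(w_0)=o$.

Write $x=\rho(w)$ and $g=\nabla f(x)$, and let $Z$ be the last coordinate of $\xi$. If $Z>1/2$, the chain rule gives
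\begin{equation}\label{eq:G}
\nabla(f\circ\rho)(w)=\xi'(w)^TG,\qquad\text{where }G(a)=\ip g{a-x}/Z,\qquad\text{and}\quad\ip G\xi=0.
\end{equation}

\begin{lemma}\label{lem:stable}
We have $\xf=\overline{x^{(n)}}+o$ everywhere, and the derivatives of $\xf$ with respect to the clock and the memories are $o$. The map $\rho$ satisfies \eqref{eq:stable} with both right-hand sides multiplied by some $M\le\eps^{-C}$.
\end{lemma}

\begin{proof}
Call a map \emph{tame} if it is bounded by $\eps^{-C}$ and satisfies \eqref{eq:stable} up to the factor $\eps^{-C}$. Since $\omega(r)\ge\min\{r,1\}$, bounds on the map and its first two derivatives suffice for this.

By the chain rule, the first two derivatives of $\Gamma_k$ are at most $K^{410}$ and $K^{820}$. Those of $\kappa_j(r_{k-1})$, $j\ge1$, are at most $K^2$ and $K^4$. So the seed $q_k-s_k$ is $o$ together with its first two derivatives, and the first two derivatives of $w\mapsto(q_k,\nu_k)$ are at most $C$.

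Consider the map $(q,\nu)\mapsto\sigma(\nu|q|)\,\overline{P(\hat q)}$ for $\nu\in[1,2]$. By \eqref{eq:sigma}, its first two derivatives are at most $\eps^{-C}\omega(|q|)$ and $\eps^{-C}\omega(|q|)/|q|$ for $|q|\le1$, and at most $\eps^{-C}$ for $|q|\ge1$. Take two arguments at distance $h\le1$. If one of them has $|q|\le2h$, both Jacobians are at most $\eps^{-C}\omega(h)$. Otherwise $|q|\ge h$ on the segment between them, where the second derivative is at most $\eps^{-C}\omega(h)/h$. So this map is tame, and hence so are $\lambda_k$ and $\lambda_ka_k$.

The formula $x^{(k)}=\sum_{j\le k}\gamma\lambda_ja_j\prod_{j<l\le k}(1-\gamma\lambda_l)$ expresses $x^{(k)}$ as a function of $(\lambda_j,\lambda_ja_j)_j\in([0,1]\times2B)^k$ with first two derivatives at most $Cn^3$. Thus $x^{(k)}$ and $p_k$ are tame. The second and third terms in \eqref{eq:fast}, and the scalar factors $\alpha_2\chi_8U$ in the fourth, are $o$ together with their first two derivatives. All claims now follow from \eqref{eq:fast} and \eqref{eq:rho}.
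\end{proof}

\subsubsection*{Implicit bias}

\begin{lemma}\label{lem:bias}
The map \eqref{eq:rho} induces $R$ with accuracy $5\eps$. For least squares losses satisfying \ref{A2}, the flow $w(t)$ converges.
\end{lemma}

\begin{proof}
\emph{Slow parameters.} We claim that, at all times, $\tau\zeta=\iota(\Theta)$ for a curve $\Theta$ with $\Theta(0)=0$ and
\begin{equation}\label{eq:slow}
\Theta'=-\tau^2G,\qquad W+\psi(\Theta)=1,\qquad\Theta(x_\star)\ge0,
\end{equation}
where $W=W(\tau\zeta_0)$. Suppose this holds up to some time. Then $\Theta\in\mathcal K$, $|\tau\zeta_0|\le2$, and $Z=1+o$ at that time. Regard $G$ as a given continuous input. By \eqref{eq:nash}, \eqref{eq:G}, and uniqueness, $\tau\zeta=\iota(\Theta)$ with $\Theta'=-\tau^2G$ holds for a while longer. During this period,
\[
\tfrac{d}{dt}\big(W+\psi(\Theta)\big)=-\tau^2\ip G{W\xf+\nabla\psi(\Theta)}=-\tau^2\ip G\xi=0,
\]
and $\frac{d}{dt}\Theta(x_\star)\ge\tau^2f(x)/Z\ge0$ by convexity. This proves the claim.

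Since $\mathcal K$ is compact, the last inequality gives $\int_0^\infty f(x(t))\,dt<\infty$. The loss is nonincreasing, so it tends to zero. For least squares we have
\[
|\nabla(f\circ\rho)|^2\ge\tau^2\ip G{\nabla^2\psi(\Theta)G}\ge c_1|g|^2\ge c_2f(x),
\]
with $c_1,c_2>0$ independent of time. So the loss decays exponentially. As $|w'|$ is bounded by a multiple of $\sqrt{f(x)}$, the flow converges.

\emph{Flags.} Fix $t_1\ge0$ and a point $z\in B$ with $f(z)\le f(x(t_1))$. Let $\ell$ be its level. By convexity, $G(z)\le0$ on $[0,t_1]$. We claim that $V_{k,\ell}(z)\ge0$ on $[0,t_1]$ for every $k$. Suppose this holds up to a time $t<t_1$. By Lemma \ref{lem:select} (d), for a while longer $V_{k,\ell}/\alpha_1$ stays in an open set on which $\varphi_\ell=0$. There $V_{k,\ell}$ enters $\xi$ only through the third term of \eqref{eq:fast}. By the form of $\sat$,
\[
V_{k,\ell}'=-m_1(t)\,G+m_2(t)\,V_{k,\ell}
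\]
with continuous scalar functions $m_1\ge0$ and $m_2$. Evaluating at $z$ shows that the inequality persists, which proves the claim.

Consequently the $\ell$-th flag of $\Gamma_k$ vanishes on $[0,t_1]$. By Lemma \ref{lem:code} (b), at each such time $\xi$ is an even function of the corresponding coordinate $\varsigma$ of $s_k$. Since $\xi$ is smooth, $|\varsigma'|$ is bounded by a multiple of $|\varsigma|$, and so $\varsigma$ remains zero. Lemma \ref{lem:code} (b) now gives $R(a_k)\le(\ell+3)\eps$ for all $k$, and hence $R(x^{(n)})\le(\ell+3)\eps$.

\emph{Conclusion.} We also have $\Theta(z)\ge0$ at time $t_1$. By \eqref{eq:slow} and Lemmas \ref{lem:slow} and \ref{lem:stable}, $x(t_1)$ is within $o$ of a convex combination of $x^{(n)}$ and points of $A_1,\dots,A_\ell$. Therefore $R(x(t_1))\le(\ell+4)\eps\le R(z)+5\eps$.
\end{proof}

\subsubsection*{Training time}

\begin{lemma}\label{lem:speed}
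Assume \ref{A2} and \ref{A3}, and run gradient descent on \eqref{eq:rho} with $\eta\le1/100$. Then the loss reaches $\eps$ within $C\eps^{-10}I_\eta(\delta/2)$ steps. Up to and including the first such iterate, $R(x_i)\le R(z)+4\eps$ for every $z\in B$ with $f(z)\le f(x_j)$ for all $j<i$.
\end{lemma}

\begin{proof}
Stop at the first index with $f(x_i)\le\eps$ or $i\eta\ge T_0:=\eps^{-11}\log K$. We only consider steps taken before this index. An error of size $\eta\cdot o$ in each step therefore adds up to $o$. In particular, $W=1+o$ and $\xs=o$, so $Z=1+o$ and $x=x^{(n)}+o\in3B$. By Lemma \ref{lem:stable}, the clock and the memories remain $o$, so $\sat$ acts on them as the identity. From $\eps<f(x)\le\ip g{x-x_\star}$ and \ref{A3} we get
\begin{equation}\label{eq:g}
\eps/4\le\|g\|_*\le4.
\end{equation}
A superscript $+$ denotes the value after the next step.

Stage $0$ begins at initialization. Stage $k\ge1$ begins, and stage $k-1$ ends, when $r_k$ first reaches $3$. We show by induction over the steps that the following holds in stage $k$.
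\begin{enumerate}[label=(I\arabic*)]
\item\label{I1} All blocks $j\ge k+2$ are zero.
\item\label{I2} We have $r_j\ge2.5$ for $1\le j\le k$, and $r_j\ge11.5$ for $1\le j<k$.
\item\label{I3} If $j\le k+1$ and $q_j\ne0$, then $|\hat q_j-e_j|\le\eps$. Here $e_j$ is the image under $\Gamma$ of a valid pair, which is fixed during stage $j-1$. Its first entry $b_j$ satisfies
\begin{equation}\label{eq:descent}
\ip{\nabla f(y_{j-1})}{y_{j-1}-b_j}\ge\eps^2/5,\qquad\text{where }y_0=0,\quad y_j=y_{j-1}+\gamma(b_j-y_{j-1}).
\end{equation}
\end{enumerate}
These hypotheses contain no $o$-terms, so the constants hidden in $o$ do not grow along the induction. By \eqref{eq:descent} and \ref{A3}, we have $f(y_j)\le f(y_{j-1})-\eps^5/10$. Since $f(0)\le1/2$, it follows that $k\le5\eps^{-5}\le n-2$. So we never run out of blocks.

\medskip\noindent\emph{Step 1: The forces.}
By \ref{I2}, $\lambda_j$ is locally constant and equal to $1$ for $j<k$. By \ref{I3} and Lemma \ref{lem:code} (a), $a_j=b_j+o$ and $P'(\hat q_j)=o$ whenever $q_j\ne0$. Hence $x$ and $x^{(k)}$ lie within $C\gamma$ of $y_k$, and so do $x^{(k-1)}$ and $y_{k-1}$ if $k\ge1$.

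Let $\Delta_j$ and $F_j$ be the derivatives of $-W\ip G\xf$ with respect to $\lambda_j$ and $q_j$, with $W$ and $G$ held fixed. Then
\[
\Delta_j=\gamma\prod_{l>j}(1-\gamma\lambda_l)\,\ip g{x^{(j-1)}-a_j}+o,\qquad F_j=\Delta_j\nu_j\sigma'(\nu_j|q_j|)\,\hat q_j+o\cdot\frac{\lambda_j}{|q_j|},
\]
and $F_j=0$ if $q_j=0$. By \eqref{eq:descent} and \ref{A3},
\begin{equation}\label{eq:Delta}
\ip g{x^{(j-1)}-a_j}\ge c\eps^2\quad\text{and}\quad c\eps^5\le\Delta_j\le C\eps^3\qquad\text{if }j\in\{k,k+1\},\ j\ge1,\ q_j\ne0.
\end{equation}
The register $s_j$ enters $\xf$ through $q_j$, through $\nu_{j-1}$, and through the three switches of block $j+1$. Therefore
\begin{equation}\label{eq:register}
\frac{s_j^+-s_j}\eta=F_j+\Delta_{j-1}|q_{j-1}|\,\sigma'(\nu_{j-1}|q_{j-1}|)\,\kappa_1'(r_j)\,\hat s_j+o\cdot\mathbf 1_{\{r_j\ge4\}},
\end{equation}
where the middle term is absent for $j=1$. A zero block $j$ receives no gradient while $r_{j-1}\le4$. This preserves \ref{I1}.

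\medskip\noindent\emph{Step 2: Large registers.}
Suppose $r_j\ge1/2$. Then $\hat q_j=\hat s_j+o$. The middle term of \eqref{eq:register} can be nonzero only for $j=k+1$, and $\sigma'(\nu_j|q_j|)=0$ for $j<k$. By \eqref{eq:Delta}, the right-hand side of \eqref{eq:register} is thus $v_j\hat s_j+o$ with $0\le v_j\le1$. Consequently, after $r_j$ first reaches $1$, it can lose at most $o$ in total, and $\hat q_j$ changes by at most $o$. It remains to follow block $k+1$ until $r_{k+1}$ reaches $1$. In Steps 3--6 we assume that this has not happened yet.

\medskip\noindent\emph{Step 3: The motion of $r_k$.}
We claim that $r_k$ changes by at most $5\eta$ per step and reaches $3$ within time $C/\eps$ of the start of the stage. It then gains at least $c\eps^5\eta$ per step until it exceeds $15$, and afterwards it stays above $14$.

For $k\ge1$ we have $\nu_k=1$, and the claim follows from \eqref{eq:sigma}, \eqref{eq:Delta}, and Step 2. For $k=0$, the vector $\tilde u=u/\alpha_0$ has increments $-\eta(g+o)$, and all gradients in this stage are within $C\gamma$ of each other. So at step $i$ we have $\tilde u=-i\eta\tilde g$ with $\|\tilde g-g\|_*\le C\gamma$. By \eqref{eq:g} and Lemma \ref{lem:select} (a), this gives the first two assertions. If $r_0\ge3$, the same lemma gives $\ip{\nabla H(\tilde u)}{\tilde u}\ge\|\tilde u\|_*/2$, and hence $\ip{\nabla H(\tilde u)}{-g}\ge\eps/8-C\gamma$. By convexity of $H$, the next step increases $r_0$ by at least $\eta\eps/10$.

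\medskip\noindent\emph{Step 4: Recording.}
While $r_k\le8$, the memories $V_{k+1,\ell}$ all receive the same increments $-\eta\alpha_1\chi_4(r_k)WG$, and the rest of the block stays zero. Once $r_k$ has passed $7$, they all equal $\alpha_1V$, where
\[
V(a)=\sum_it_i\ip{\nabla f(x_i)}{x_i-a},\qquad t_i\ge0,\qquad c\le t:=\sum_it_i\le C\eps^{-5}.
\]
The bounds on $t$ come from Step 3, and they imply $|V|\le\eps^{-6}$. By convexity, $V(z)\ge0$ for every $z\in B$ whose loss is at most that of all previous iterates. This includes $z=x_\star$. For every such $z$, Lemma \ref{lem:select} (c) and (d) give
\begin{equation}\label{eq:safe}
R(b(V))\le R(z)+2\eps.
\end{equation}
On $2B$, the function $V/t$ is within $C\gamma$ of $a\mapsto\ip{\nabla f(y_k)}{y_k-a}$. Moreover, $\|v\|_*/t\ge\eps/4-C\gamma$. So Lemma \ref{lem:select} (d) also gives
\begin{equation}\label{eq:gap}
\ip{\nabla f(y_k)}{y_k-b(V)}\ge\eps^2/4-C\eps^3.
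\end{equation}

\medskip\noindent\emph{Step 5: Computing the target.}
While $r_k\in[7,12]$, the memories $V_{k+1,\ell}$ with $\ell\ge1$ do not move. The vector $V_{k+1,0}/\alpha_1$ moves by $o$ in total, because $\alpha_2/\alpha_1^2=K^{-80}$. Since $Y_{k+1}=o$, Lemma \ref{lem:select} (b) shows that $Y_{k+1}$ has increments
\[
\eta\alpha_2\,\chi_8(r_k)\,\ip{-g}{p_k}\,\big(\overline{b(V)}+o\big).
\]
When $r_k\in[8,11]$, we have $\ip{-g}{p_k}\ge K^{-2}$. For $k\ge1$ this follows from \eqref{eq:Delta} and $\lambda_k\ge\sigma(7)\ge c$. For $k=0$, all iterates so far are $o$. Hence $p_0=-\alpha_0i\eta(g+o)$, where $i\eta\ge1$ by Step 3 and $|g|\ge\eps/(4d)$ by \eqref{eq:g}.

Once $r_k$ has passed $11$, we therefore have $Y_{k+1}=t'(\overline{b(V)}+o)$ with $t'\ge c\alpha_2K^{-2}\ge\alpha_2^2$. At that moment define
\[
b_{k+1}=\pi(Y_{k+1}/\alpha_2^2)=b(V)+o,\qquad e_{k+1}=\Gamma_{k+1}=\Gamma\big(b_{k+1},(\varphi_\ell(V))_\ell\big).
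\]
This pair is valid by Lemma \ref{lem:select} (c), and \eqref{eq:gap} implies \eqref{eq:descent} for $j=k+1$.

\medskip\noindent\emph{Step 6: Seeding and amplification.}
In this step we drop the index $k+1$ from $q,F,\Delta,e,\Gamma$. Since $r_k\ge11$, the arguments of $\Gamma$ enter $\xf$ only through $q$. They move by at most $\eta\delta K^{410}|F|$ per step. Hence $|\Gamma^+-\Gamma|\le K^{-180}\eta|F|$, and $\Gamma=e+o$ throughout. By convexity, $\sigma(|q|)\le|q|\sigma'(|q|)$, so \eqref{eq:Delta} gives $F=\Delta\sigma'(|q|)(\hat q+o)$. By \eqref{eq:register}, the register moves by exactly $\eta F$. Altogether,
\[
q^+=\underbrace{q+h(\hat q+o)}_{=:q^\circ}+\tilde h(e+o),\qquad h=\eta\Delta\sigma'(|q|),\qquad\tilde h=\delta\big(\kappa_{12}(r_k^+)-\kappa_{12}(r_k)\big).
\]
Both $h$ and $\tilde h$ are nonnegative, the latter by Step 3.

If $h>0$, then $|q|\ge\delta/4$ and $|q^\circ|\ge|q|+h/2$. The angle between $q$ and $q^\circ$ is then at most
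\[
o\cdot\frac h{|q|+h}\le o\cdot\log\frac{|q^\circ|}{|q|}.
\]
Adding $\tilde h(e+o)$ increases the norm by at least $\tilde h/2$. Since circular cones around $e$ are convex, it cannot raise the angle to $e$ above the larger of its current value and $o$. The norms are nondecreasing and at most $2$, so the logarithms sum to at most $\log(8/\delta)\le C\log K$. Thus $\hat q=e+o$ up to and including the step at which $r_{k+1}$ reaches $1$.

Together with Step 2, this preserves \ref{I3}. It also gives \ref{I2} in the next stage, because $q$ can become nonzero only after $r_k$ has exceeded $12$. The induction is complete.

\medskip\noindent\emph{Step 7: Counting.}
By Step 3, within $C\eps^{-5}/\eta$ steps of the start of stage $k$, either $r_{k+1}\ge1$ or $r_k\ge13$. In the second case the numbers $\tilde h$ have summed to $\delta$, so $|q|\ge\delta/2$. From then on, $|q^+|\ge|q|+c\eps^5\eta\,\omega(|q|)$ until $r_{k+1}\ge1$. After that, $r_{k+1}$ gains at least $c\eps^5\eta$ per step until it reaches $3$, by \eqref{eq:Delta} and \eqref{eq:register}. By Lemma \ref{lem:count}, each stage thus lasts at most $C\eps^{-5}I_\eta(\delta/2)$ steps.

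There are at most $C\eps^{-5}$ stages, so we stop within $C\eps^{-10}I_\eta(\delta/2)$ steps. The elapsed time is at most $C\eps^{-10}\log K<T_0$. Hence the reason for stopping is that $f(x_i)\le\eps$. Finally, each iterate is within $o$ of a convex combination of $0$ and the targets $b_j$ computed before it. The bound on $R(x_i)$ follows from \eqref{eq:safe}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Carry out the construction with $\min\{\eps/5,\eps_0\}$ in place of $\eps$. Let $M\ge10$ be as in Lemma \ref{lem:stable}. The map $\rho(\cdot/M)$ with initialization $Mw_0$ is smooth and $\omega$-stable. Since $d\le\sqrt N$, it has at most $\eps^{-C}N^3$ parameters. Its flow is a time change of the flow of $\rho$, so Lemma \ref{lem:bias} gives (i).

Gradient descent on the rescaled map with step size $\eta\le1$ corresponds to gradient descent on $\rho$ with step size $\eta/M^2$. We have $\delta/2\ge(2d)^{-C\log(1/\eps)}$, so Lemma \ref{lem:count} gives $I_{\eta/M^2}(\delta/2)\le\eps^{-C}I_*(\eta)$. Now (iii) follows from Lemma \ref{lem:speed}.

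Under \ref{A3}, the vector field $\nabla(f\circ\rho)$ is bounded and locally Lipschitz. As $\eta\to0$, gradient descent therefore converges to the flow on bounded time intervals, while $\eta I_*(\eta)\to T_*$. So the flow reaches loss $\eps$ by time $\eps^{-C}T_*$. The loss is nonincreasing, which proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

By \eqref{eq:stable}, $|\rho'(w_0)^Ta|\le\|a\|_*$ for all $a$. The dual norm also has distance $d$ from the Euclidean norm. Hence there is a vector $a$ with $\|a\|_*=1$ and $|\rho'(w_0)^Ta|\le1/d$. Choose $y\in[-1,1]$ with $|\ip a{\rho(w_0)}-y|=1$. The resulting loss satisfies \ref{A2} and \ref{A3}.

As long as $|w-w_0|<1/2$, the residual has absolute value in $(1/2,3/2)$, and so $f(\rho(w))>1/8$. Put $r=2|w-w_0|+1/(2d)$. Since $1/d\le2\omega(1/(2d))\le2\omega(r)$, in this region we have
\[
|\nabla(f\circ\rho)(w)|\le\tfrac32\big(1/d+\omega(|w-w_0|)\big)\le\tfrac92\,\omega(r).
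\]
Thus $r'\le9\omega(r)$ almost everywhere along the flow. Leaving the region requires $r\ge1$, which takes time at least $T_*/9$. For gradient descent we get $r^+\le r+9\eta\,\omega(r)$. This is at most the result of nine iterations of $r\mapsto r+\eta\,\omega(r)$, so leaving the region takes at least $I_*(\eta)/9$ steps. \qed

\subsection{Proofs of Propositions \ref{prop:convex} and \ref{prop:mirror}}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
The set $S=B\cap\{R\le r\}$ is compact and has interior points. For $|a|=1$, let $y(a)=\max_{z\in S}\ip az$, and let $x_a(t)$ be the flow for the loss $\frac12(\ip ax-y(a))^2$. This loss has a zero in $S$, so $R(x_a(t))\le r+\eps$ for all $t$. The point $x_a(t)$ depends continuously on $(a,t)$. By Dini's theorem, $\ip a{x_a(t)}\to y(a)$ uniformly in $a$.

Let $z$ be an interior point of $\conv S$. For large $T$ we then have $\ip a{x_a(T)-z}>0$ for all unit vectors $a$. The map $sa\mapsto x_a(sT)-z$, $s\in[0,1]$, is continuous on the Euclidean unit ball and points outward on the boundary. By Brouwer's theorem it has a zero. So $z$ lies on one of the trajectories, and $R(z)\le r+\eps$. By continuity, this holds on all of $\conv S$. Letting $\eps\to0$ gives the last claim for $r>0$, and intersecting these sets gives it for $r=0$.
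\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mirror}]
After subtracting an affine function, we may assume that $F\ge0$ and that $F$ and $\nabla F$ vanish at $x(0)$. Let $s=N^{-1/p}/2$, and let $e_1,\dots,e_N$ be the standard basis. Strong convexity gives $\max_\pm F(z\pm se_j)\ge F(z)+s^2/2$ whenever both points lie in $B$. Starting from $0$ and choosing the signs one by one, we find $z$ with $\|z\|=1/2$ and $F(z)\ge N^{1-2/p}/8$. Since $F(z)\le\ip{\nabla F(z)}{z-x(0)}$, the number $\Lambda=\|\nabla F(z)\|_*$ is at least $N^{1-2/p}/12$.

Take $a=\nabla F(z)/\Lambda$ and $f(x)=\frac12(\ip ax-1)^2$. The mirror flow satisfies $\nabla F(x(t))=\theta(t)a$, where $\theta(0)=0$ and $\theta'=1-\ip ax$. When $\theta>0$, monotonicity of $\nabla F$ gives $\ip ax\ge\ip a{x(0)}\ge-1$. Hence $\theta(t)\le2t$. While $\theta(t)<\Lambda$, monotonicity also gives $\ip a{x(t)}\le\ip az\le1/2$. Therefore $f(x(t))\ge1/8$ for $t<\Lambda/2$.
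\end{proof}

\end{document}
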